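# Sharp matrix-independent rates for the dual split Bregman method on recovered sparse signals with random amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the dual split Bregman method (LB-SB) of Yang, Möller and Osher has a linear rate that depends on the sensing matrix only through its size. Consider any $m\times n$ matrix of rank $m<n$ and noise-free data from a signal with $s$ nonzero entries. Let their magnitudes be independent Gaussian ones of scale $\tau\le\alpha$, where $\alpha$ is the elastic net parameter. We show that, with probability at least $1-\delta$, either the elastic net model does not recover the signal, or LB-SB with a suitable penalty halves its distance to the fixed point set every $O(\sqrt{ns})$ iterations. The constant depends only on $\delta$ and $\alpha/\tau$.

As a guarantee for all matrices and all starting points with small fixed $\delta$, this order is optimal for prescribed signs, and optimal up to $\sqrt{\log s}$ for random signs. For bounded amplitudes with bounded densities the optimal order is $s\sqrt n$ instead. The primal split Bregman method for $\ell^1$ minimization has no matrix-independent guarantee of this kind.

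## 1. Introduction

Compressed sensing reconstructs a sparse vector $u^\circ\in\mathbf R^n$ from data $f=Au^\circ$, where $A\in\mathbf R^{m\times n}$ has rank $m<n$. A common substitute for $\ell^1$ minimization is the elastic net model

$$\tilde u=\arg\min_u J(u)\ \text{ subject to } Au=f,\qquad J(u)=\|u\|_1+\tfrac1{2\alpha}\|u\|^2. \tag{1.1}$$

We say that $u^\circ$ is *recovered* if $\tilde u=u^\circ$.

Yang, Möller and Osher [15] solve (1.1) by applying the split Bregman method to its dual, and call the algorithm LB-SB. For an idealized version with exact joint minimization they prove an error estimate in which neither $A$ nor the sparsity appears. Their experiments use Gaussian amplitudes, and the running time hardly changes with the sparsity once the size of $A$ is fixed. This suggests the following question.

*Does LB-SB, as implemented, converge at a linear rate that is independent of the matrix? If so, is that rate also independent of the sparsity?*

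For recovered signals with random amplitudes, the first answer is yes and the second is no. Let $s$ be the number of nonzero entries. We measure speed by the number of iterations that halves the distance to the fixed point set from every starting point. The table gives its order in the worst case over all matrices, with a well-chosen penalty. An event of small fixed probability is excluded, the parameters of the amplitude law are fixed, and $n\ge6s\ge12$.

| Independent amplitudes | Upper bound | Lower bound |
|---|---|---|
| Gaussian magnitudes of scale $\tau\le\alpha$, prescribed signs | $\sqrt{ns}$ | $\sqrt{ns}$ |
| Centered Gaussian, $\tau\le\alpha$ | $\sqrt{ns}$ | $\sqrt{ns/\log s}$ |
| Bounded, with bounded densities | $s\sqrt n$ | $s\sqrt n$ (uniform law) |

No restricted isometry or incoherence property is assumed. The mechanism is specific to the elastic net. A certificate for $\ell^1$ recovery depends only on the signs of $u^\circ$, whereas a certificate for (1.1) moves with the amplitudes. Random amplitudes therefore make it unlikely that a signal is only barely recovered.

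Section 2 recalls the algorithms and the known estimates. Section 3 reduces the speed of LB-SB to a condition number. Section 4 proves the upper bounds. Section 5 proves the lower bounds and treats the primal method, and Section 6 concludes.

## 2. Split Bregman methods for $\ell^1$ minimization

We write $\operatorname{shrink}(d,\nu)=\operatorname{sign}(d)\max(|d|-\nu,0)$, $A^\dagger=A^t(AA^t)^{-1}$ and $\hat f=A^\dagger f$. The orthogonal projection onto $Y=\operatorname{range}(A^t)$ is denoted by $\Pi$. Throughout, $f\ne0$.

### 2.1. The primal method

Applied to $\min\{\|u\|_1:Au=f\}$ with threshold $\nu>0$, the split Bregman method [7] reads

$$u_k=\hat f+(I-\Pi)(d_{k-1}-b_{k-1}),\quad d_k=\operatorname{shrink}(u_k+b_{k-1},\nu),\quad b_k=b_{k-1}+u_k-d_k. \tag{2.1}$$

### 2.2. The dual method

Let $R(d)=J^*(d)=\frac\alpha2\|\operatorname{shrink}(d,1)\|^2$. Its gradient $\nabla R=\alpha\operatorname{shrink}(\cdot,1)$ is $\alpha$-Lipschitz. For a penalty $\lambda>0$, one step of LB-SB is as follows.

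> **Algorithm 1 (LB-SB [15]).**
> 1. Solve $d_k+\lambda\nabla R(d_k)=A^ty_{k-1}+b_{k-1}$.
> 2. Set $y_k=(AA^t)^{-1}(Ad_k-Ab_{k-1}+\lambda f)$.
> 3. Set $b_k=b_{k-1}+A^ty_k-d_k$ and $u_k=\nabla R(A^ty_k)$.

After one step $Ab_k=\lambda f$, so we assume this from the beginning. The zero initialization of [15] leads in one step to $A^ty=b=\lambda\hat f$. We call this point the *standard start* and give it the index $0$. We abbreviate $\Lambda=\lambda\alpha$.

### 2.3. Known estimates

Demanet and Zhang [5] identify LB-SB with a Douglas–Rachford iteration. They compute its eventual rate from principal angles that depend on $A$, and leave the transient phase aside. Lai and Yin [8] prove restricted strong convexity of the dual of (1.1) and global linear convergence of the linearized Bregman method. Their rate depends on $A$ and on the dynamic range of the solution. Roulet, Boumal and d'Aspremont [12] bound the cost of restarted methods for sparse recovery by matrix-dependent condition numbers.

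Our probabilistic point of view is that of smoothed analysis [14]. Here, however, the matrix is not perturbed, and the data vary only in a subspace of dimension at most $s$.

## 3. The condition number of LB-SB

The dual of (1.1) minimizes $F(p)=R(p)-\langle\hat f,p\rangle$ over $p\in Y$. Its solution set is $\mathcal P=Y\cap\partial J(\tilde u)$ and its minimum is $-J(\tilde u)$. For $p\in Y$, let $q=p-\operatorname{shrink}(p,1)\in[-1,1]^n$. Since $\langle\hat f,p\rangle=\langle\tilde u,p\rangle$, completing the square gives

$$\gamma(p)^2:=\tfrac2\alpha\big(F(p)-\min F\big)=\big\|\operatorname{shrink}(p,1)-\tilde u/\alpha\big\|^2+\tfrac2\alpha\big(\|\tilde u\|_1-\langle q,\tilde u\rangle\big). \tag{3.1}$$

Both terms are nonnegative. Only the first is used in [15], but the second will matter here.

**Definition 3.1.** The condition number of (1.1) is
$$\kappa=\sup_{p\in Y\setminus\mathcal P}\frac{\operatorname{dist}(p,\mathcal P)^2}{\gamma(p)^2}.$$

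Smoothness of $R$ gives $\kappa\ge1$. The restricted strong convexity in [8] gives $\kappa<\infty$.

Put $p_k=A^ty_k$ and $z_k=p_k+b_k$, so that $p_k=\Pi z_k-\lambda\hat f$. Algorithm 1 becomes $z_k=\mathcal Tz_{k-1}$, where

$$\mathcal Tz=\Pi d+\lambda(I-\Pi)\nabla R(d)+\lambda\hat f\qquad\text{for } z=d+\lambda\nabla R(d).$$

For two such points, monotonicity of $\nabla R$ gives

$$\|d-d'\|^2+\lambda^2\|\nabla R(d)-\nabla R(d')\|^2\le\|z-z'\|^2. \tag{3.2}$$

Hence $\mathcal T$ is nonexpansive. Moreover,

$$z-\mathcal Tz=(I-\Pi)d+\lambda\big(\Pi\nabla R(d)-\hat f\big), \tag{3.3}$$

so the fixed point set is $\mathcal P+\lambda\tilde u$. The distance $E_k$ from $z_k$ to this set is nonincreasing and satisfies

$$E_k^2=\operatorname{dist}(p_k,\mathcal P)^2+\|b_k-\lambda\tilde u\|^2,\qquad \|u_k-\tilde u\|\le\alpha E_k .$$

The *halving time* $k_{1/2}$ is the smallest $k$ such that $E_k\le E_0/2$ for every $z_0\in\mathbf R^n$.

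We need the following deterministic tool. Related square-root rates are known for Douglas–Rachford splitting under strong convexity [6] and for momentum methods under quadratic growth [1]. Those results do not apply to Algorithm 1, so we give a proof. It pairs iterates at different times, as in the multiplier technique described in [9].

**Proposition 3.2.** *With $\Gamma=\Lambda+\kappa/\Lambda$ we have $\Gamma/18\le k_{1/2}\le65\,\Gamma$. In particular, $k_{1/2}\ge\sqrt\kappa/9$ for every $\lambda$.*

*Proof. Upper bound.* Let $p^*\in\mathcal P$ be closest to $p_0$, and set
$$P_k=p_k-p^*\in Y,\qquad V_k=b_k-\lambda\tilde u\in Y^\perp,\qquad D_k=d_k-p^*.$$
The function $\Phi(\xi)=\lambda[R(p^*+\xi)-R(p^*)-\langle\tilde u,\xi\rangle]$ is convex and nonnegative, vanishes at $0$, and has a $\Lambda$-Lipschitz gradient. Also $\Phi^*\ge0$. With $W_k=\nabla\Phi(D_k)$, Algorithm 1 gives
$$D_k=P_k+V_{k-1}-V_k,\qquad W_k=V_k+P_{k-1}-P_k.$$
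By orthogonality and the Fenchel–Young inequality,

$$\langle P_{l-1}-P_l,P_i\rangle+\langle V_l,V_{i-1}-V_i\rangle=\langle W_l,D_i\rangle\le\Phi(D_i)+\Phi^*(W_l), \tag{3.4}$$

with equality for $l=i$.

The case $l=i=k$ shows that $\|P_k\|^2+\|V_k\|^2$ decreases by at least $2\langle W_k,D_k\rangle$ in step $k$. In addition, $\|V_k\|^2\le\|W_k\|^2\le\Lambda\langle W_k,D_k\rangle$. Thus $\|P_k\|^2+\|V_k\|^2\le E_0^2$ and

$$\sum_{k\ge1}\big(\Phi(D_k)+\Phi^*(W_k)\big)\le\tfrac12E_0^2,\qquad\sum_{k\ge1}\|V_k\|^2\le\tfrac\Lambda2E_0^2. \tag{3.5}$$

Fix $j\ge1$ and sum (3.4) over $i<l\le i+j$ and then over $i\ge1$. The right side contributes at most $jE_0^2/2$. The first term on the left gives
$$\sum_i\langle P_i-P_{i+j},P_i\rangle\ge\tfrac12\sum_i\|P_i-P_{i+j}\|^2-\tfrac j2E_0^2.$$
Summation by parts turns the second term into
$$\sum_{l=2}^{j+1}\langle V_l,V_0\rangle+\sum_{i\ge1}\langle V_{i+j+1}-V_{i+1},V_i\rangle,$$
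whose modulus is at most $(j+\Lambda)E_0^2$. Therefore

$$\sum_{i\ge1}\|P_i-P_{i+j}\|^2\le(4j+2\Lambda)E_0^2. \tag{3.6}$$

Let $j_0=\lceil\Lambda\rceil$, and let $\bar P_i,\bar D_i$ be the averages of $P_l,D_l$ over $i<l\le i+j_0$. Convexity and (3.6) give
$$\sum_i\|P_i-\bar P_i\|^2\le(4\Lambda+4)E_0^2.$$
We have $\bar D_i-\bar P_i=(V_i-V_{i+j_0})/j_0$. Smoothness and nonnegativity imply $\Phi(\xi+\xi')\le2\Phi(\xi)+\Lambda\|\xi'\|^2$. Hence (3.5) yields $\sum_i\Phi(\bar P_i)\le3E_0^2$.

For $\xi\in Y$ we have $\Phi(\xi)\ge\frac{\Lambda}{2\kappa}\operatorname{dist}(p^*+\xi,\mathcal P)^2$. Combining these estimates and using $\Gamma\ge2$,
$$kE_k^2\le\sum_{i\ge1}E_i^2\le\Big(8\Lambda+8+\frac{12\kappa}\Lambda+\frac\Lambda2\Big)E_0^2\le16\,\Gamma E_0^2 .$$
Taking $k=\lceil64\Gamma\rceil$ proves the upper bound.

*Lower bound.* Step lengths do not increase, so $k_{1/2}\ge E_0/(2\|z_0-\mathcal Tz_0\|)$ for every $z_0$ that is not a fixed point. We use two points of the form $z_0=d+\lambda\nabla R(d)$.

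First choose $p\in Y\setminus\mathcal P$ with $\gamma(p)^2\le2\operatorname{dist}(p,\mathcal P)^2/\kappa$. Let $d$ minimize $F+\frac{4\alpha}\kappa\|\cdot-p\|^2$ over $Y$. Comparison with $p$ gives
$$\|d-p\|\le\tfrac12\operatorname{dist}(p,\mathcal P)\le\operatorname{dist}(d,\mathcal P)\le E_0,$$
where the last step uses (3.2). By optimality and (3.3), the step length is $8\Lambda\|d-p\|/\kappa$. Thus $k_{1/2}\ge\kappa/(16\Lambda)$.

Next choose a unit vector $\zeta\in\ker A$ and $d\in\partial J(\tilde u+t\zeta)$. Then $E_0\ge\lambda t$ by (3.2). The step length is at most $\|d\|\le\sqrt n+(\|\tilde u\|+t)/\alpha$. Letting $t\to\infty$ gives $k_{1/2}\ge\Lambda/2$. The two estimates together give $\Gamma\le18k_{1/2}$. □

## 4. Convergence analysis

Fix a support $S$ with $|S|=s\ge1$. For $i\in S$ write
$$\epsilon_i=\operatorname{sign}(u_i^\circ),\qquad w_i=|u_i^\circ|/\alpha,\qquad x_i=\epsilon_i(1+w_i).$$
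The signal is recovered exactly when some $p\in Y$ satisfies $p_S=x$ and $\|p_{S^c}\|_\infty\le1$. In that case $\mathcal P$ is the set of all such $p$.

If the columns of $A$ indexed by $S$ are dependent, recovery confines $x$ to a proper subspace. This has probability zero in all our models, so we may assume that these columns are independent. Then

$$N(\xi)=\min\{\|p_{S^c}\|_\infty:\ p\in Y,\ p_S=\xi\}$$

is a seminorm on $\mathbf R^S$, and recovery means $N(x)\le1$. From now on the matrix enters only through $N$.

### 4.1. A general criterion

The following lemma adapts Robinson's convex combination argument [11] to the two terms of (3.1). We denote the coordinate vectors by $\mathbf e_i$.

**Lemma 4.1.** *Let $M\ge1$ and suppose that*

1. *$N(x+\xi)\le1-1/M$ whenever $\|\xi\|\le2/M$;*
2. *for each $i\in S$, $M^2w_i\ge1$ and $N\big(x+\epsilon_i\mathbf e_i/(M^2w_i)\big)\le1-1/M$.*

*Then $u^\circ$ is recovered and $\kappa\le16nM^2$.*

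*Proof.* Recovery follows from (1). Let $p\in Y\setminus\mathcal P$ and $\gamma=\gamma(p)$. Put $a=u^\circ/\alpha-\operatorname{shrink}(p,1)$ and $c_i=1-\epsilon_iq_i\ge0$. By (3.1),
$$\|a\|^2+2\sum_{i\in S}w_ic_i=\gamma^2,\qquad x_i-p_i=a_i+\epsilon_ic_i,\qquad\|p_{S^c}\|_\infty\le1+\gamma .$$
Every point of $\mathcal P$ is within $2\sqrt n+\gamma$ of $p$. If $\gamma\ge1/M$, this is at most $3M\sqrt n\,\gamma$.

Suppose now that $t=M\gamma<1$. The numbers $\theta_i=2M^2w_ic_i/t$ are nonnegative and sum to at most $t$. We have
$$x':=x+\frac{x-p_S}t=\frac12\Big(x+\frac{2a_S}t\Big)+\frac12\Big(x+\sum_{i\in S}\theta_i\frac{\epsilon_i\mathbf e_i}{M^2w_i}\Big).$$
Hypotheses (1) and (2) and convexity give $N(x')\le1-1/M$.

Choose $p'\in Y$ with $p'_S=x'$ and $\|p'_{S^c}\|_\infty\le1-1/M$. Set $p^*=(p+tp')/(1+t)$. Then $p^*_S=x$ and
$$\|p^*_{S^c}\|_\infty\le\frac{1+\gamma+t-t/M}{1+t}=1,$$
so $p^*\in\mathcal P$. On $S^c$, the vector $p-p^*=t(p^*-p')$ has norm at most $2t\sqrt n$. On $S$ its norm is at most $\|a\|+\sum_ic_i\le\gamma+t/2$. Hence $\|p-p^*\|\le4M\sqrt n\,\gamma$. □

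### 4.2. Gaussian amplitudes

Let the signs be prescribed, and let $u_i^\circ=\epsilon_i\tau|g_i|$ with independent standard Gaussians $g_i$. We assume $\beta:=\tau/\alpha\le1$ and write $h_i=|g_i|$ and $\bar h=\mathbb Eh_i=\sqrt{2/\pi}$. Thus $w_i=\beta h_i$.

We first bound the probability that $N(x)$ lies just below $1$. For a Gaussian vector, such bounds follow from estimates of the Gaussian perimeter of convex sets [2, 10]. The density of $x_i$, however, jumps at $|x_i|=1$. A dilation of $x$ by $1-t$ therefore costs order $ts$ in total variation, rather than $t\sqrt s$. We avoid this loss by choosing another center of dilation.

**Lemma 4.2.** *For every seminorm $N$ and every $0<\delta<1$,*
$$\mathbb P\big(1-\eta<N(x)\le1\big)\le\delta\qquad\text{if}\quad0<\eta\le\frac{\beta\delta}{8\sqrt{s\log(e/\delta)}} .$$

*Proof.* The function $\phi(h)=N\big((\epsilon_i(1+\beta h_i))_{i\in S}\big)$ is convex on all of $\mathbf R^S$. We may assume $\mathbb P(\phi(h)\le1)>\delta$. Write
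$$\mathbb E[h\mid\phi(h)\le1]=\bar h\mathbf 1+v.$$

A $c$-Lipschitz function $G$ of a standard Gaussian vector satisfies $\mathbb Ee^{G-\mathbb EG}\le e^{c^2/2}$ [4, Theorem 5.5]. Apply this to $G=\langle v,h\rangle$ and use Jensen's inequality on $\{\phi\le1\}$. This gives $\delta e^{\|v\|^2}\le e^{\|v\|^2/2}$, that is,
$$\|v\|^2\le2\log(1/\delta).$$

By convexity, $\phi(\bar h\mathbf 1+v)\le1$. For $h^0=v/(1+\beta\bar h)$ we have
$$\mathbf 1+\beta(\bar h\mathbf 1+v)=(1+\beta\bar h)(\mathbf 1+\beta h^0).$$
Homogeneity of $N$ therefore gives
$$\phi(h^0)\le\frac1{1+\beta\bar h}\le1-\frac\beta3 .$$
We have thus found a point of small norm that lies deep inside $\{\phi\le1\}$.

Let $t=3\eta/\beta\le3/8$ and $h'=(1-t)h+th^0$. If $\phi(h)\le1$, then $\phi(h')\le1-\eta$. The probability in the lemma is consequently at most the total variation distance between the laws of $h$ and $h'$.

The relative entropy of $(1-t)g$ with respect to $g$ is at most $\frac32st^2$. By Pinsker's inequality, the dilation contributes at most $t\sqrt s$. Each $(1-t)h_i$ has a decreasing density on $[0,\infty)$ bounded by $1.3$. The translation therefore contributes at most $1.3\,t\|h^0\|_1\le2t\sqrt{s\log(1/\delta)}$. The sum is at most $\sqrt5\,t\sqrt{s\log(e/\delta)}<\delta$. □

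Condition (2) of Lemma 4.1 needs more care. The smallest $w_i$ is of order $1/s$. For $M$ of order $\sqrt s$, that coordinate must be moved by a distance of order one, although the margin from Lemma 4.2 is only of order $s^{-1/2}$. The next proof shows that $N$ is unlikely to be steep in a coordinate whose amplitude is small.

**Theorem 4.3.** *Let $A$ be any $m\times n$ matrix of rank $m<n$, let $S$ and the signs be arbitrary, and let $0<\tau\le\alpha$ and $0<\delta<1$. Then*
$$\mathbb P\big(\tilde u=u^\circ\text{ and }\kappa>K^2\big)\le\delta,\qquad K=768\Big(\frac{\alpha}{\tau\delta}\Big)^2\sqrt{ns\log(6/\delta)} .$$
*The same holds for random signs independent of the magnitudes, and hence for independent centered Gaussian amplitudes of variance $\tau^2$.*

*Proof.* It suffices to treat fixed signs. We may assume $\mathbb P(N(x)\le1)>\delta$. Set
$$L=\frac3{\beta\delta},\qquad\eta=\frac{\beta\delta}{16\sqrt{s\log(6/\delta)}},\qquad M=\frac{4L}\eta,$$
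so that $K=4M\sqrt n$.

*Step 1: $N$ is $L$-Lipschitz.* If independent random variables have densities bounded by $\rho$, then their linear combination with a unit coefficient vector has density bounded by $\sqrt2\rho$ [13, Theorem 1.2]. Every subgradient $\zeta\ne0$ of $N$ satisfies $|\langle\zeta,\cdot\rangle|\le N$. The densities of the $x_i$ are bounded by $\bar h/\beta$, so
$$\delta<\mathbb P(|\langle\zeta,x\rangle|\le1)\le\frac{2\sqrt2\,\bar h}{\beta\|\zeta\|}.$$
Hence $\|\zeta\|\le L$.

*Step 2: coordinate slopes.* Let $\phi_i(\omega)$ be the value of $N$ when $x_i$ is replaced by $\epsilon_i(1+\omega)$. Let $\Delta_i$ be the positive part of the left derivative of the convex function $\phi_i$ at $\omega=\beta$. Then $\Delta_i$ is independent of $w_i$.

If $w_i>\beta$, every $\zeta\in\partial N(x)$ satisfies $|\zeta_i|\ge\Delta_i$. By Step 1,
$$\sum_i\Delta_i\mathbf 1_{\{w_i>\beta\}}\le\|\zeta\|_1\le L\sqrt s.$$
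Since $\mathbb P(w_i>\beta)\ge1/4$, taking expectations gives
$$\sum_{i\in S}\mathbb E\Delta_i\le4L\sqrt s. \tag{4.1}$$

*Step 3: exceptional events.* The density of $w_i$ is at most $1/\beta$. Lemma 4.2, a union bound, and (4.1) together with independence give, respectively,
$$\mathbb P(1-\eta<N(x)\le1)\le\frac\delta2,$$
$$\mathbb P\Big(\exists i:\ w_i<\frac2{\beta M^2}\Big)\le\frac{2s}{\beta^2M^2}\le\frac\delta4,$$
$$\mathbb P\Big(\exists i:\ w_i<\frac{2\Delta_i}{\eta M^2}\Big)\le\frac{8L\sqrt s}{\beta\eta M^2}=\frac{\eta\sqrt s}{2\beta L}\le\frac\delta4.$$

*Step 4: the criterion.* Suppose that $u^\circ$ is recovered and none of these events occurs. Then $N(x)\le1-\eta$. Since $2L/M=\eta/2\ge1/M$, condition (1) of Lemma 4.1 holds.

Put $\ell_i=1/(M^2w_i)$, so that $\ell_i\le\beta/2\le1$. If $w_i\ge1/M$, then $\ell_i\le1/M$ and (2) follows from (1). Otherwise $w_i+\ell_i\le1/M+\beta/2\le\beta$, and convexity gives
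$$\phi_i(w_i+\ell_i)\le N(x)+\ell_i\Delta_i\le1-\eta/2\le1-1/M.$$
Lemma 4.1 now yields $\kappa\le K^2$. □

### 4.3. Bounded densities

For general laws we expose one coordinate at a time, as is done for discrete problems in [3].

**Theorem 4.4.** *Let $A$ and $S$ be as in Theorem 4.3. Let the $u_i^\circ$, $i\in S$, be independent, with $|u^\circ_i|\le B$ and with densities bounded by $\rho$. Then, for $0<\delta<1$,*
$$\mathbb P\big(\tilde u=u^\circ\text{ and }\kappa>K^2\big)\le\delta,\qquad K=56\,\rho(\alpha+B)\,\frac{s\sqrt n}\delta .$$

*Proof.* Let $M=14s\rho(\alpha+B)/\delta$ and $r=2(3+B/\alpha)/M$. Since $\rho B\ge1/2$, we have $M\ge2$. Number the elements of $S$ from $1$ to $s$, and define convex sets
$$\mathcal K_0=\{N\le1\},\qquad\mathcal K_i=\{\xi:\ \xi+[-r,r]\mathbf e_i\subseteq\mathcal K_{i-1}\}.$$
Each line parallel to $\mathbf e_i$ meets $\mathcal K_{i-1}\setminus\mathcal K_i$ in a set of length at most $2r$. The density of $x_i$ is at most $\rho\alpha$. Hence
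$$\mathbb P(x\in\mathcal K_0\setminus\mathcal K_s)+\mathbb P(\min_iw_i<1/M)\le2s\rho\alpha(r+1/M)\le\delta .$$

Outside these events, recovery implies $x+[-r,r]^S\subseteq\mathcal K_0$. If $\|\xi\|_\infty\le2/M$, then $(x+\xi)/(1-1/M)$ lies in this cube. Together with $w_i\ge1/M$, this verifies both conditions of Lemma 4.1. □

### 4.4. The resulting error estimate

**Corollary 4.5.** *In the setting of Theorem 4.3 or 4.4, the following holds with probability at least $1-\delta$. If $u^\circ$ is recovered, then $k_{1/2}\le65(\Lambda+K^2/\Lambda)$ for every $\lambda$. For $\lambda=K/\alpha$, the iterates from the standard start satisfy*
$$\boxed{\ \|u_k-u^\circ\|\le\big(\alpha\sqrt n+2K\|u^\circ\|\big)\,2^{\,1-k/(130K)}.\ }$$

*Proof.* Apply Proposition 3.2. For the standard start, $z_0=2\lambda\hat f$ and $\|2\hat f-u^\circ\|=\|u^\circ\|$. Every $p^*\in\mathcal P$ has norm at most $\sqrt n+\|u^\circ\|/\alpha$. Thus $\alpha E_0\le\alpha\sqrt n+(1+\Lambda)\|u^\circ\|$. □

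**Remarks.**

- The choice $\lambda=K/\alpha$ uses no information on $A$ beyond its size. An upper bound on $s$ may replace $s$. We have not tried to make the constants practical.
- The recovery hypothesis cannot be dropped. For $A=(\theta\ \ 1)$ and $S=\{1\}$, the test point $p=0$ gives $\kappa\ge\alpha/(2J(\tilde u))$. For any fixed signal this tends to infinity as $\theta\to0$.
- The same event controls sensitivity to noise. Let $u'=\nabla R(p')$ solve (1.1) with data $f+e$, where $p'$ is a corresponding dual solution. Optimality gives $\frac\alpha2\gamma(p')^2\le\|A^\dagger e\|\operatorname{dist}(p',\mathcal P)$. By (3.1), $\|u'-u^\circ\|\le2K\|A^\dagger e\|$ for every $e$.

## 5. Worst-case examples

Let $S=\{1,\dots,s\}$. We specify each matrix through the map $A^t$. By Proposition 3.2, a lower bound on $\sqrt\kappa/9$ bounds the halving time from below for every $\lambda$.

### 5.1. Gaussian amplitudes

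**Theorem 5.1.** *There are absolute constants $c_0,C_0>0$ such that the following holds in the model of Section 4.2.*

*(a) For $n\ge2s+2$ and any prescribed signs, there is a matrix for which, with probability at least $c_0$, the signal is recovered and $\kappa\ge ns/(8\beta^2)$. On the same event, if $n\ge C_0(1+\Lambda)^2s$, the iterates from the standard start satisfy*
$$\|u_k-u^\circ\|\ge\min\Big\{\min_{i\in S}|u_i^\circ|,\ \frac{\tau}{16\sqrt s}\Big\}\qquad\text{whenever }k+1\le\frac{ns}{16\Lambda}.$$

*(b) For $s\ge2$ and $n\ge6s$, there is a single matrix for which, whatever the signs, with probability at least $1/3$ the signal is recovered and $\kappa\ge ns/(90\log4s)$.*

*Proof. (a)* By changing signs of columns we may take $\epsilon=\mathbf 1$. Put
$$\ell=n-s-1\ge n/2,\qquad c=s(1+\beta\bar h)\in[s,2s],\qquad r=\beta\sqrt s/c,$$
and define
$$A^t(y,\sigma)=\big(y,\ \mathbf 1^ty/c+r\sigma,\ \sigma\mathbf 1_\ell\big),\qquad y\in\mathbf R^s,\ \sigma\in\mathbf R.$$
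Then $\mathbf 1^tx/c=1+rZ$, where $Z=s^{-1/2}\sum_i(h_i-\bar h)$.

The probability of $1/2\le Z\le1$ is positive for every $s$ and has a positive limit by the central limit theorem. By Markov's inequality, there are absolute constants $C,c_0>0$ such that the event
$$1/2\le Z\le1,\qquad\|h\|\le C\sqrt s$$
has probability at least $c_0$.

On this event, $(y,\sigma)=(x,-Z)$ certifies recovery, and all points of $\mathcal P$ have $\sigma\le-1/2$. The point $A^t(x,0)$ has $\gamma\le r$ and is at distance at least $\sqrt\ell/2$ from $\mathcal P$. Hence
$$\kappa\ge\frac{\ell}{4r^2}\ge\frac{ns}{8\beta^2}.$$

For the second claim, let $\bar p$ minimize $F$ among the points with $\sigma=0$. Put $\bar u=\nabla R(\bar p)$ and $\bar z=\bar p+\lambda\bar u$. By (3.1), $\|\bar u-u^\circ\|\le\alpha r$. The first $s$ entries of $A\bar u-f$ vanish by optimality. The last entry is $r\bar u_{s+1}$, whose modulus is at most $\alpha r^2$. Since $\|A^t(y,\sigma)\|\ge\sqrt\ell\,|\sigma|$, it follows that
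$$\|\Pi\bar u-\hat f\|\le\alpha r^2/\sqrt\ell .$$

By (3.3), $\|\bar z-\mathcal T\bar z\|\le\Lambda r^2/\sqrt\ell$. Also
$$\|z_0-\bar z\|\le\sqrt{s+1}+(1+\Lambda)\big(\|u^\circ\|/\alpha+r\big)\le C_1(1+\Lambda)\sqrt s$$
for an absolute constant $C_1$. Write $p_k=A^t(y,\sigma)$. Since $p_k-\bar p=\Pi(z_k-\bar z)+\lambda(\Pi\bar u-\hat f)$, nonexpansiveness gives
$$\sqrt\ell\,|\sigma|\le\|p_k-\bar p\|\le C_1(1+\Lambda)\sqrt s+(k+1)\Lambda r^2/\sqrt\ell .$$
With $C_0=128C_1^2$, the hypotheses imply $|\sigma|\le1/4$.

Suppose that $\|u_k-u^\circ\|<\min_{i\in S}|u_i^\circ|$. Then $y-x=(u_k-u^\circ)_S/\alpha$, and
$$(u_k)_{s+1}/\alpha\ge(p_k)_{s+1}-1\ge r/4-\|y-x\|.$$
Therefore $\|u_k-u^\circ\|\ge\alpha r/8\ge\tau/(16\sqrt s)$.

*(b)* Choose a power of two $\ell$ with $n/3\le\ell\le n-2s$. Let $H$ consist of $s$ columns of an $\ell\times\ell$ Hadamard matrix, so that $H^tH=\ell I$. With $c=1+\beta\sqrt{2\log4s}$, define
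$$A^t(y,y')=\big(y,\ y/c+y',\ Hy',\ 0\big),\qquad y,y'\in\mathbf R^s .$$
We have $\|x\|_\infty\le c$ with probability at least $3/4$. Since $\mathbb P(h_i\le t)\ge0.68\,t$ for $0\le t\le1$, we have $\min_ih_i\le2/s$ with probability at least $1-e^{-1.36}$. Both hold with probability at least $1/3$, and then $(x,0)$ certifies recovery.

Let $i$ be an index of smallest amplitude. The point $p=A^t(x-x_i\mathbf e_i,\ \epsilon_i\mathbf e_i)$ satisfies $\|p_{S^c}\|_\infty\le1$. By (3.1),
$$\gamma(p)^2=w_i^2+2w_i\le6/s.$$
Every point of $\mathcal P$ has $\epsilon_iy_i'\le1-1/c$. Hence $\operatorname{dist}(p,\mathcal P)^2\ge\ell/c^2$. The claim follows from $c^2\le5\log4s$. □

Part (a) covers the algorithm as it is run in [15], with a fixed $\lambda$ and zero initialization. In that case the order $ns$ given by Corollary 4.5 is attained when $n/s$ is large.

### 5.2. Uniform amplitudes

**Theorem 5.2.** *Let the amplitudes be independent and uniform on $[-\alpha,\alpha]$, and let $n\ge4s$ and $0<\delta\le1/8$. There is a matrix for which the signal is almost surely recovered and*
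$$\mathbb P\Big(\sqrt\kappa\ge\frac{s\sqrt n}{12\,\delta}\Big)\ge\delta .$$

For this law Theorem 4.4 has $K=56s\sqrt n/\delta$. It is therefore sharp in $n$, $s$ and $\delta$.

*Proof.* Put $\ell=n-2s$ and $r=4\delta/s$, and define
$$A^t(y,\sigma)=\big(y,\ y/2+r\sigma\mathbf 1_s,\ \sigma\mathbf 1_\ell\big).$$
Since $\|x\|_\infty\le2$, the pair $(x,0)$ certifies recovery.

Consider the event that exactly one index $i$ has $x_i>2-2r$, and that this index has $x_i\ge2-r$. Its probability is
$$s\,\frac r2\,(1-r)^{s-1}\ge2\delta(1-4\delta)\ge\delta.$$
On this event all points of $\mathcal P$ have $\sigma\le1/2$, while $\gamma(A^t(x,1))\le r$. Thus $\sqrt\kappa\ge\sqrt\ell/(2r)\ge s\sqrt n/(12\delta)$. □

### 5.3. The primal method

Random amplitudes do not protect (2.1), even when both models recover the signal.

**Proposition 5.3.** *Let $\alpha=5$, $0<\theta\le1/2$, and*
$$A=\begin{pmatrix}1&0&2-\theta\\0&1&-1\end{pmatrix},\qquad u^\circ\in[1,\tfrac32]\times[4,5]\times\{0\}.$$
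*Then $u^\circ$ is both the unique $\ell^1$ minimizer and the solution of (1.1), and $\kappa$ is bounded by an absolute constant. For every threshold $\nu$, however, there is a start with $\|d_0-u^\circ\|\le6$ and $\|b_0\|_\infty\le\nu$ from which (2.1) satisfies*
$$\|d_k-u^\circ\|\ge1/4\qquad\text{for all }k\le(12\theta)^{-1/2}.$$

*Proof.* The kernel of $A$ is spanned by $\zeta=(\theta-2,1,1)$. The directional derivatives of $\|\cdot\|_1$ at $u^\circ$ along $\zeta$ and $-\zeta$ are $\theta$ and $2-\theta$. So $u^\circ$ is the unique $\ell^1$ minimizer.

Here $N(x)=|(2-\theta)x_1-x_2|\le0.8$, the seminorm $N$ is $\sqrt5$-Lipschitz, and $w_i\ge0.2$. Lemma 4.1 therefore applies with $M=100$.

From $d_0=b_0=0$, induction gives $d_k=0$ and $b_k=k\hat f$ for $k\le\nu/6$. From $d_0=u^\circ+\zeta/4$ and $b_0=\nu\mathbf 1$, induction gives
$$b_k=\nu\mathbf 1,\qquad d_k=u^\circ+\Big(\frac14-\frac{k\nu\theta}{\|\zeta\|^2}\Big)\zeta$$
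as long as the coefficient of $\zeta$ is positive. Since $\|\zeta\|\ge2$, the error is at least $1/4$ for $k\le1/(2\nu\theta)$. Finally, $\max\{\nu/6,\,1/(2\nu\theta)\}\ge(12\theta)^{-1/2}$. □

The rectangle of signals does not depend on $\theta$ and has positive Gaussian probability.

## 6. Conclusion

For noise-free signals with the random amplitudes considered here, recovery by the elastic net implies fast convergence of LB-SB for every sensing matrix, outside an event of prescribed small probability. The primal $\ell^1$ method lacks this property.

The guarantee does depend on the sparsity. With a tuned penalty, the worst-case halving time has order $\sqrt{ns}$ for Gaussian magnitudes with prescribed signs, and $s\sqrt n$ for uniform amplitudes. The nearly constant running times reported in [15] for random matrices therefore do not extend to all matrices.

Three points remain open:

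- the factor $\sqrt{\log s}$ between the bounds for random signs;
- the optimal dependence on $\delta$ and $\alpha/\tau$ in Theorem 4.3;
- whether the standard start with a tuned penalty can beat the order that is optimal over all starting points.
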